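# A Short Proof of the Validity of Amortized Langevin Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Amortized Langevin dynamics (ALD) draws latent variables by running Langevin dynamics on the last layer of an encoder. Taniguchi et al. (2022) proved that its stationary distribution is the posterior whenever the features of the mini-batch are linearly independent. Their proof uses a singular value decomposition, three lemmas, and a change of variables for densities. This paper replaces these steps with one identity. For a suitable inner product on the latent space, the map $h$ from weights to latent variables satisfies $hh^*=\mathrm{id}$, so the encoder's output is itself an ordinary Langevin diffusion. The proof takes a few lines and needs only the classical fact about Langevin dynamics that the original proof also uses. The same identity justifies the Metropolis-adjusted algorithm.

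## 1 Introduction

Langevin dynamics (LD) can sample the posterior of a deep latent variable model without restricting it to a variational family. Its drawback is that every observation needs its own chain. The *amortized Langevin dynamics* (ALD) of Taniguchi et al. [1] runs a single chain on the weights of an encoder and uses the encoder's outputs as samples. Their main theorem says that this sharing of weights does not bias the samples.

Their proof finds a stationary distribution for the weights and transports it to the latent space. However, when the last layer is wider than the mini-batch, the weights have no stationary distribution. Most of the proof is spent constructing coordinates that separate the directions which equilibrate from those which do not.

This paper gives a proof that never considers the distribution of the weights. We change the way lengths are measured in the latent space, after which the latent variables satisfy the usual Langevin equation with their original potential. The choice of inner product affects volume only by a constant factor, so it has no effect on the stationary distribution.

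## 2 Preliminaries

### 2.1 Problem Definition

Fix a model $p(x,z)$ with $z\in\mathbb R^{d_z}$, and observations $x^{(1)},\dots,x^{(n)}$. Put $U(x,z)=-\log p(x,z)$. We collect the latent variables as the columns of $Z\in\mathbb R^{d_z\times n}$ and write

$$
\bar U(Z)=\sum_{i=1}^n U\big(x^{(i)},z^{(i)}\big),\qquad \pi(dZ)\propto e^{-\bar U(Z)}\,dZ .
$$

Thus $\pi$ is the product of the $n$ posteriors.

In [1], the potential is Lipschitz and obeys an unspecified growth condition. We assume only that each $U(x^{(i)},\cdot)$ is locally Lipschitz, that $e^{-\bar U}$ is integrable, and that the dynamics in Eq. (2) below is *non-explosive*. This means that it has a weak solution on every finite time interval from every initial distribution. The bound $\|\nabla_zU\|\le C(1+\|z\|)$ suffices for this [2, Proposition 5.3.6], so Lipschitz potentials and potentials with Lipschitz gradient are both covered.

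If $U$ is not everywhere differentiable, we fix a locally bounded Borel version of its almost-everywhere gradient. All other gradients are computed from it by the chain rule.

### 2.2 Langevin Dynamics

Let $E$ be a Euclidean space, that is, a finite-dimensional real vector space with an inner product. The inner product determines the gradient, the volume, and the standard Brownian motion $B$, whose covariance operator at time $t$ is $t\cdot\mathrm{id}$. In an orthonormal basis these are the usual objects on $\mathbb R^{\dim E}$. The Langevin equation for a potential $F$ is

$$
dY=-\nabla F(Y)\,dt+\sqrt2\,dB. \tag{1}
$$

**Classical Fact.** *Suppose that $F$ is locally Lipschitz, $e^{-F}$ is integrable, and Eq. (1) is non-explosive. Then Eq. (1) has exactly one stationary distribution, and its density is proportional to $e^{-F}$.*

This is the usual justification of LD, and it involves no encoder. It is taken for granted in [1]. Since it is often stated only for smooth $F$, Appendix B proves it under the hypotheses above.

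## 3 Method

### 3.1 Amortized Langevin Dynamics

Given an encoder $f(x;\Phi)$, ALD evolves the weights by

$$
d\Phi=-\nabla V(\Phi)\,dt+\sqrt2\,dB,\qquad V(\Phi)=\sum_{i=1}^nU\big(x^{(i)},f(x^{(i)};\Phi)\big). \tag{2}
$$

The weights carry the Frobenius inner product. The induced latent process $Z_t$ has columns $f(x^{(i)};\Phi_t)$.

**Theorem 1** (Taniguchi et al. [1]). *Suppose that the following conditions hold.*

1. *The encoder is $f(x;\Phi)=\Phi g(x)$, with $\Phi\in\mathbb R^{d_z\times d}$ and a fixed feature map $g:\mathbb R^{d_x}\to\mathbb R^d$.*
2. *The matrix $G\in\mathbb R^{n\times d}$ whose $i$-th row is $g(x^{(i)})^\top$ has rank $n$.*

*Then the latent process induced by Eq. (2) has exactly one stationary distribution, namely*

$$
q(Z\mid X)\propto\exp\Big(-\sum_{i=1}^nU\big(x^{(i)},z^{(i)}\big)\Big).
$$

The statement in [1] writes $q$ as a product over data points. Here the product form is part of the conclusion.

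The proof is in Appendix A. It uses the map $h\Phi=\Phi G^\top$, the Gram matrix $K=GG^\top$, and the latent inner product

$$
\langle Z,Z'\rangle_K=\operatorname{tr}\big(ZK^{-1}Z'^\top\big). \tag{3}
$$

We write $\nabla_K$ for the corresponding gradient. When $h$ is applied to Eq. (2), the drift and the noise covariance both acquire the factor $hh^*$. Eq. (3) is chosen to make this factor the identity.

### 3.2 Remarks

**Remark 1: The redundant weights need no treatment.**

If $d>n$, there is a unit vector $u$ with $Gu=0$. Since $\nabla V(\Phi)=\nabla\bar U(Z)G$, we have $d(\Phi u)=\sqrt2\,d(Bu)$, so $\Phi$ has no stationary distribution. This is why [1] splits the weight space. Applying $h$ removes these directions without our having to find them.

**Remark 2: The same identity covers the Metropolis-adjusted algorithm.**

Algorithm 1 of [1] proposes $\Phi'=\Phi-\eta v+\sqrt{2\eta}\,\xi$, where $v=\nabla V(\Phi)$ and $\xi$ is standard Gaussian. With $v'=\nabla V(\Phi')$, its log acceptance ratio is

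$$
V(\Phi)-V(\Phi')+\tfrac12\langle\Phi'-\Phi,\,v+v'\rangle+\tfrac\eta4\big(\|v\|^2-\|v'\|^2\big).
$$

Put $Z=h\Phi$ and $w=\nabla_K\bar U(Z)$, and define $Z'$ and $w'$ likewise. Then $v=h^*w$ and $v'=h^*w'$. Since $hh^*=\mathrm{id}$, the latent proposal is $Z'=Z-\eta w+\sqrt{2\eta}\,h\xi$, where $h\xi$ is standard Gaussian for Eq. (3). The log ratio becomes

$$
\bar U(Z)-\bar U(Z')+\tfrac12\langle Z'-Z,\,w+w'\rangle_K+\tfrac\eta4\big(\|w\|_K^2-\|w'\|_K^2\big).
$$

The latent chain is therefore exactly the Metropolis-adjusted Langevin algorithm for $\bar U$ in this inner product. In particular, it preserves $\pi$ for every $\eta>0$.

**Remark 3: The rank condition is necessary.**

If $\operatorname{rank}G<n$, then $G^\top c=0$ for some $c\ne0$, so $Z_tc=0$ at all times. The latent process stays in a proper subspace, to which $\pi$ gives probability zero.

## 4 Related Works

**The original proof** [1, Appendix A] is the only proof written for Theorem 1 that we know of. It builds a rotation of the weight space from the singular value decomposition of $G$. It then shows that one block of the rotated weights maps isomorphically to the latent space, and splits the equation into two blocks. Finally, it applies the Classical Fact to a transformed potential and carries the density back with a Jacobian. We also reduce to the Classical Fact, but apply it directly to $Z$ and $\bar U$. One computation of an adjoint replaces all the other steps.

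**Preconditioned Langevin dynamics** [3, 4] gives the shortest alternative that we can assemble from the literature. In matrix entries, the latent equation is

$$
dZ=-\nabla\bar U(Z)K\,dt+\sqrt2\,dB\,G^\top, \tag{4}
$$

and one could invoke Theorem 1 of Ma et al. [5]. That theorem already contains the point at issue, namely that a positive definite $K$ does not change the stationary distribution. Written out, this route derives the Fokker–Planck equation of Eq. (4) and checks that the probability current vanishes. It must then pass from a stationary solution of that equation to a stationary law of the process, and prove uniqueness separately. Zhang et al. [6] recently used a vanishing-current argument for the function-space dynamics of neural networks. Our proof needs no theory of anisotropic diffusions, and obtains stationarity and uniqueness together from the isotropic case.

**Geometric views of diffusions** supply the ingredients of our argument. Reading the inverse of a diffusion matrix as a metric is an established idea; see Kent [7] and Girolami and Calderhead [8]. For a constant matrix, it is the basis-free form of whitening. The identity $hh^*=\mathrm{id}$ says that $h$ is a linear Riemannian submersion, and images of Brownian motion under submersions are studied in [9]. The role of the Gram matrix in output dynamics is familiar from the neural tangent kernel [10]. Our contribution is to use these ideas to shorten the proof of Theorem 1. No result from these papers is needed in the proof.

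## 5 Toy Example

The conjugate Gaussian model simulated in [1] allows a check by hand. Let the $i$-th posterior be $\mathcal N(m_i,S)$. After the columns of $Z$ are stacked, Eq. (4) is an Ornstein–Uhlenbeck equation centered at $(m_1,\dots,m_n)$. Its drift matrix is $M=K\otimes S^{-1}$, and its noise covariance is $2K\otimes I$. The stationary covariance $C$ is the unique solution of

$$
MC+CM^\top=2K\otimes I .
$$

Substitution shows that $C=I\otimes S$ for every positive definite $K$. The features couple the trajectories of different data points, but at stationarity the samples at any one time are independent and exact.

## 6 Conclusion

This paper showed that ALD is ordinary LD on the latent space, with lengths measured by the inverse Gram matrix of the features. This gives the validity of both the diffusion and its Metropolis-adjusted discretization. Like the original theorem, the argument concerns a fixed model, mini-batch, and feature map. It does not address the training loop of the Langevin autoencoder, in which all three change.

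## A Proof of Theorem 1

By condition 1, $Z=h\Phi$ and $V=\bar U\circ h$, where $h\Phi=\Phi G^\top$. By condition 2, $K=GG^\top$ is positive definite, so Eq. (3) makes $\mathbb R^{d_z\times n}$ a Euclidean space $E$. From

$$
\langle h\Phi,Z\rangle_K=\operatorname{tr}\big(\Phi G^\top K^{-1}Z^\top\big)=\langle\Phi,\,ZK^{-1}G\rangle
$$

we read off $h^*Z=ZK^{-1}G$. Hence

$$
hh^*=\mathrm{id}_E .
$$

The chain rule gives $h\nabla V(\Phi)=hh^*\nabla_K\bar U(Z)=\nabla_K\bar U(Z)$. The Brownian motion $hB$ has covariance $t\,hh^*=t\cdot\mathrm{id}_E$, so it is standard in $E$. Applying $h$ to Eq. (2) therefore gives

$$
dZ=-\nabla_K\bar U(Z)\,dt+\sqrt2\,d(hB),
$$

which is Eq. (1) on $E$ with $F=\bar U$. It is non-explosive because Eq. (2) is, and any initial value $Z_0$ is realized by $\Phi_0=h^*Z_0$.

By the Classical Fact, its unique stationary distribution has density proportional to $e^{-\bar U}$ with respect to the volume of $E$. That volume is translation invariant, so it is a constant multiple of $dZ$. The stationary distribution is therefore $\pi$. ∎

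## B Proof of the Classical Fact

This appendix proves the background result shared by our proof and that of [1]. The argument is the standard one through Girsanov's theorem; see [11] for smooth potentials. The use of time reversal for nonsmooth functions follows the idea of [12].

Fix $t>0$, and let $\rho$ be the probability measure with density proportional to $e^{-F}$. Let $\mathbb W_y$ be the law of $y+\sqrt2B$ on continuous paths $\omega:[0,t]\to E$, and put $\mathbb W_\mu=\int\mathbb W_y\,\mu(dy)$. Let $\Omega_R$ be the set of paths that stay in the open ball of radius $R$ about the origin.

**The transition kernel.** We use Girsanov's theorem [2, Section 3.5] in the following form. A process with initial law $\mu$, noise $\sqrt2\,dB$, and a bounded drift $b_s$ that is a nonanticipating functional of its path has path density

$$
\exp\Big(\tfrac12\int_0^t\langle b_s,d\omega_s\rangle-\tfrac14\int_0^t\|b_s\|^2ds\Big)
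$$

with respect to $\mathbb W_\mu$.

Take any solution of Eq. (1) with initial law $\mu$, and switch off its drift when it first leaves the ball of radius $R$. The resulting drift is bounded. Hence, on $\Omega_R$, the law of the original solution has density

$$
D=\exp\Big(-\tfrac12\int_0^t\langle\nabla F(\omega_s),d\omega_s\rangle-\tfrac14\int_0^t\|\nabla F(\omega_s)\|^2ds\Big).
$$

The sets $\Omega_R$ exhaust the path space, so this law is $D\,\mathbb W_\mu$. Thus $Y_t$ has law $\mu P$, where $P(y,\cdot)$ is the law of $\omega_t$ under $D\,\mathbb W_y$. Since $D>0$, each $P(y,\cdot)$ has the same null sets as the volume.

**Stationarity.** The measure $\mathbb W=\int\mathbb W_y\,dy$ is invariant under the time reversal $\omega_s\mapsto\omega_{t-s}$, because the heat kernel is symmetric. Set

$$
A_F=F(\omega_t)-F(\omega_0)-\int_0^t\langle\nabla F(\omega_s),d\omega_s\rangle .
$$

For smooth $F$, Itô's formula gives $A_F=\int_0^t\Delta F(\omega_s)\,ds$, which is unchanged by reversal.

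For general $F$, take mollifications $F_k$. They converge to $F$ locally uniformly, and their gradients converge in $L^2_{\mathrm{loc}}$. Under $\mathbb W$, each $\omega_s$ is distributed according to the volume. Itô's isometry, applied with the integrand set to zero outside the ball, gives

$$
\int_{\Omega_R}\Big|\int_0^t\langle\nabla(F_k-F)(\omega_s),d\omega_s\rangle\Big|^2d\mathbb W
\le 2t\int_{\|y\|<R}\|\nabla(F_k-F)\|^2dy\longrightarrow0 .
$$

The set $\Omega_R$ has finite measure, so $A_{F_k}\to A_F$ in $L^2(\Omega_R,\mathbb W)$. Reversal is an isometry of this space, so $A_F$ is again unchanged by reversal, almost everywhere.

A solution started from $\rho$ has path density, with respect to $\mathbb W$, proportional to

$$
e^{-F(\omega_0)}D=\exp\Big(-\frac{F(\omega_0)+F(\omega_t)}2+\frac{A_F}2-\frac14\int_0^t\|\nabla F(\omega_s)\|^2ds\Big).
$$

Each of the three terms is unchanged by reversal. Hence $Y_t$ has the same law as $Y_0$, and $\rho$ is stationary.

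**Uniqueness.** Suppose that $qP=q$ for a probability measure $q\ne\rho$. Write the Jordan decomposition $q-\rho=\nu^+-\nu^-$. Both parts are nonzero, so $\nu^+P$ and $\nu^-P$ have densities $a^+$ and $a^-$ that are positive almost everywhere. In total variation norm,

$$
\|q-\rho\|=\|(q-\rho)P\|=\int|a^+-a^-|<\int(a^++a^-)=\|q-\rho\|,
$$

which is a contradiction. ∎
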